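# Sharp exponents for the compactness margin of Heaviside perceptron networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E_n(f)$ be the distance in $\mathcal L_p([0,1]^d)$, $d\ge2$, $1\le p<\infty$, from $f$ to the linear combinations of $n$ characteristic functions of half-spaces. Kainen, Kůrková, and Vogt proved that a sequence of such combinations whose errors tend to $E_n(f)$ has a convergent subsequence. We show that this remains true up to the error level $E_{n-1}(f)$ and no further. Our main result is that, for fixed $p$ and $d$, the supremum of the margin $E_{n-1}(f)-E_n(f)$ over $\|f\|_p=1$ is $n^{-\gamma}$ up to powers of $\log n$. Here $\gamma=1/p$ for $p\ge2$, and $\gamma=1-1/p+(2/p-1)/d$ for $p\le2$. No restriction is placed on the coefficients or on the half-spaces.

**Keywords.** Best approximation, approximatively compact, Heaviside perceptron networks, pruning, discrepancy.

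## 1 Introduction

In approximation by linear combinations of $n$ functions from a given set, existence of a best approximation is usually obtained from some form of compactness. For characteristic functions of half-spaces, Kainen, Kůrková, and Vogt [11] proved that minimizing sequences have convergent subsequences in $\mathcal L_p([0,1]^d)$, $1\le p<\infty$. They also noted that bounded sequences need not have them.

Here we ask how far a sequence may be from minimizing before compactness is lost. A short argument shows that the admissible excess of error is exactly $E_{n-1}(f)-E_n(f)$, the improvement due to the last hidden unit. The problem is therefore to find how much one unit can be worth.

For $d\ge2$ we determine the largest such improvement, relative to $\|f\|_p$, up to logarithmic factors. For $p\ge2$ its order is $n^{-1/p}$, which parallel half-spaces attain. For $p<2$ the order is larger and depends on the dimension: it is $n^{-1/2}$ when $d=2$, and $n^{-1/d}$ when $p=1$. In particular, every large network can be replaced by one with a unit fewer, at a small relative error.

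Sampling arguments for shortening a network (see Barron [3]) bound the error by the sum of the absolute output weights. That sum is not controlled by the norm of the network, even for two units. The closest earlier estimates known to us are the mean-square discrepancy bounds of Alexander [1] and of Chazelle, Matoušek, and Sharir [7], which we discuss in Section 5.

## 2 Networks and their errors

Throughout, $d\ge2$, $1\le p<\infty$, and $Q=[0,1]^d$. The letters $c,C$ denote positive constants depending only on $p$ and $d$, and $A\lesssim B$ means $A\le CB$.

Let $\vartheta$ be the characteristic function of $[0,\infty)$. A *unit* is a function $\vartheta(v\cdot x+b)$ on $Q$, and $H_d$ is the set of units. It contains the constants $0$ and $1$, and each of its members can be written with $v\ne0$. The set $H_d$ is compact in $\mathcal L_p(Q)$ (see [11, Section 3]).

We write $span_nH_d$ for the set of linear combinations of $n$ units, with $span_0H_d=\{0\}$, and put
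$$E_n(f)=\inf\{\|f-g\|_p: g\in span_nH_d\}.$$
Theorem 3.1 of [11] states that $span_nH_d$ is *approximatively compact*: if $g_k\in span_nH_d$ and $\|f-g_k\|_p\to E_n(f)$, then a subsequence converges to an element of $span_nH_d$. In particular, the infimum is attained.

Consider a network $g=a_0+\sum_{j=1}^na_j\chi_j$ with $\chi_j\in H_d$. Let $\Delta_j$ be the least $\mathcal L_1$-distance from $\chi_j$ to one of the functions
$$0,\qquad 1,\qquad \chi_i,\qquad 1-\chi_i\qquad(i\ne j).$$
Replacing $\chi_j$ by the nearest of these changes $g$ by $|a_j|\Delta_j^{1/p}$ in norm. We call this number the *cost* of the $j$th unit in the given representation.

Finally, set
$$\gamma=\begin{cases}\dfrac1p,&p\ge2,\\[2mm] 1-\dfrac1p+\dfrac1d\Big(\dfrac2p-1\Big),&1\le p\le2.\end{cases}$$
Note that $0<\gamma p\le1$.

## 3 The compactness margin

We first locate the level at which compactness is lost. The proof adapts the argument and the example of [11].

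**Proposition 3.1** *Let $n\ge1$ and $f\in\mathcal L_p(Q)$. Every sequence $g_k\in span_nH_d$ with $\limsup_k\|f-g_k\|_p\le E_{n-1}(f)$ has a subsequence converging to an element of $span_nH_d$. This is false if $E_{n-1}(f)$ is replaced by any larger number.*

**Proof.** Write $g_k=\sum_ja_{jk}\chi_{jk}$. Passing to a subsequence, assume that $\chi_{jk}\to\chi_j\in H_d$ in norm and almost everywhere. Put $h_k=\sum_ja_{jk}\chi_j$. For almost every $x$ we have $g_k(x)=h_k(x)$ for all large $k$.

The functions $h_k$ are constant on the cells of the partition generated by $\chi_1,\dots,\chi_n$. On each cell of positive measure they eventually agree with $g_k$ on at least half of the cell, so they form a bounded sequence. Along a further subsequence $h_k\to h$ in the span of the $\chi_j$, and $g_k\to h$ almost everywhere.

If the $\chi_j$ are linearly independent, the coefficients converge, and $g_k\to h$ in norm. Otherwise $h\in span_{n-1}H_d$, so $\|f-h\|_p\ge\limsup\|f-g_k\|_p$. By Fatou's lemma, $\|f-g_k\|_p\to\|f-h\|_p$. Together with convergence almost everywhere, this gives $g_k\to h$ in norm.

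If $r>E_{n-1}(f)$, choose $h\in span_{n-1}H_d$ with $\varepsilon=r-\|f-h\|_p>0$. The networks $h+\varepsilon k^{1/p}\vartheta(1/k-x_1)$ lie within $r$ of $f$. They tend to $h$ almost everywhere but stay at distance $\varepsilon$ from it, so no subsequence converges. □

The following theorem is our main result.

**Theorem 3.2** *Let $d\ge2$, $1\le p<\infty$, and $n\ge2$.*

*(i) For every $f\in\mathcal L_p(Q)$,*
$$E_{n-1}(f)-E_n(f)\le C\,n^{-\gamma}(\log n)^2\,E_{\lfloor n/2\rfloor}(f).$$

*(ii) There is a nonzero $f\in span_nH_d$ with*
$$E_{n-1}(f)\ge c\,n^{-\gamma}(\log n)^{-\beta}\,\|f\|_p,$$
*where $\beta=0$ for $p\ge2$, $\beta=4$ for $1<p<2$, and $\beta=d+3$ for $p=1$.*

The proof uses the following inequality, which limits cancellation among units. It is proved in Section 4.

**Theorem 3.3** *Let $g=a_0+\sum_{j=1}^na_j\chi_j$, with $n\ge2$ and $\chi_j\in H_d$. If $m\ge1$ of the units have cost at least $t>0$, then*
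$$t\le C\,m^{-\gamma}(\log n)^2\,\|g\|_p .$$

**Proof of Theorem 3.2**

(i) The case $n=2$ is trivial, so let $n\ge3$. Put $s=\lfloor n/2\rfloor$, and let $h$ be a best approximation to $f$ from $span_sH_d$. Let $\mathcal M_q$ be the set of sums of a constant and an element of $span_qH_d$. We claim that for $q\in\{n,n-1\}$ and $g\in\mathcal M_q$ there is $g'\in\mathcal M_{q-1}$ with
$$\|g-g'\|_p\lesssim n^{-\gamma}(\log n)^2\|g-h\|_p. \tag{1}$$

Regard $g-h$ as a network with $q+s\le2n$ units, and let $m=\lceil n/4\rceil<n/2$. By Theorem 3.3, fewer than $m$ units have cost greater than
$$t_0=Cm^{-\gamma}(\log 2n)^2\|g-h\|_p.$$
Hence at least $q-m+1>s$ of the units coming from $g$ have cost at most $t_0$.

Suppose that for one of these the nearest function is a constant, another unit of $g$, or the complement of another unit of $g$. Making that replacement in $g$ gives an element of $\mathcal M_{q-1}$. In the remaining case, two of these units have nearest functions arising from the same unit of $h$, and replacing both gives an element of $\mathcal M_{q-1}$. The change in $g$ has norm at most $2t_0$, which proves (1).

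Now let $g$ be a best approximation to $f$ from $span_nH_d$, so that $\|g-h\|_p\le2E_s(f)$. Apply (1) twice, noting that $\|g'-h\|_p\lesssim\|g-h\|_p$. Since $\mathcal M_{n-2}\subseteq span_{n-1}H_d$, assertion (i) follows.

(ii) For $p\ge2$ take
$$f(x)=\sum_{j=1}^n(-1)^{j-1}\vartheta\Big(x_1-\frac{2j-1}{2n}\Big).$$
Then $\|f\|_p\le1$. On each line parallel to the first axis, a function $h\in span_{n-1}H_d$ is constant on at least one of the intervals $((j-1)/n,j/n)$. There $f$ equals $0$ on one half and $1$ on the other. Hence $\|f-h\|_p^p\ge2^{-p}/n$.

For $p<2$ let $M=\lceil n^{1/d}\rceil$, and let $I$ consist of the first $n$ points of $\{0,\dots,M-1\}^d$ in lexicographic order. It is a disjoint union of at most $d$ products of integer intervals. For $i\in I$ put
$$\ell_i(x)=(d+2)Mx_d-M-i_d-\sum_{l<d}i_lx_l,\qquad \chi_i=\vartheta(\ell_i),$$
and let
$$f=\sum_{i\in I}(-1)^{i_1+\dots+i_d}\chi_i .$$

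The hyperplanes $\ell_i=0$ are graphs over $[0,1]^{d-1}$ with heights between $1/(d+2)$ and $(d+1)/(d+2)$. A nonzero affine function with integer coefficients has $\mathcal L_1([0,1]^{d-1})$-norm bounded away from zero. So the $\mathcal L_1$-distances from $\chi_i$ to $0$, $1$, $\chi_{i'}$, and $1-\chi_{i'}$, for $i'\neq i$, are all at least $2c/M$.

Let $h\in span_{n-1}H_d$. For each unit of $h$, at most one $\chi_i$ is at distance less than $c/M$ from that unit or from its complement. Thus some $\chi_i$ has cost at least $(c/M)^{1/p}$ in the network $f-h$. Theorem 3.3 with $m=1$ gives
$$E_{n-1}(f)\gtrsim M^{-1/p}(\log n)^{-2}. \tag{2}$$

To estimate $\|f\|_p$, put $\Xi=M^{2d}$. For $s\ne0$ the Dirichlet integral gives
$$\vartheta(s)=\frac12+\frac1\pi\int_{1/\Xi}^{\Xi}\frac{\sin\xi s}{\xi}\,d\xi+O\Big(\frac{|s|}{\Xi}+\min\Big\{1,\frac1{\Xi|s|}\Big\}\Big).$$
With $s=\ell_i(x)$, the remainder has $\mathcal L_2(Q)$-norm $O(M^{-d})$. The remainders therefore contribute $O(1)$ to $\|f\|_p$. So do the terms $1/2$, because their signs alternate.

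Let $D(\xi)=\min\{M,|\cos(\xi/2)|^{-1}\}$. Summing geometric series over each product of intervals, we bound the rest of $f(x)$ in absolute value by
$$C\int_{1/\Xi}^\Xi D(\xi)\prod_{l<d}D(\xi x_l)\,\frac{d\xi}\xi .$$
Put $A_p=M^{1-1/p}$ for $p>1$, and $A_1=\log M$. The function $D$ is periodic and is at most $\sqrt2$ on $[0,\pi/2]$. Integration over a period therefore shows that the mean of $D^p$ over any interval $[0,\xi]$ is $\lesssim A_p^p$. Minkowski's inequality and a dyadic decomposition of $[1/\Xi,\Xi]$ yield
$$\|f\|_p\lesssim1+A_p^{d-1}\int_{1/\Xi}^\Xi D(\xi)\frac{d\xi}\xi\lesssim A_p^{d-1}(\log M)^2. \tag{3}$$
Since $1/p+(d-1)(1-1/p)=d\gamma$, (2) and (3) prove (ii). □

As $E_{\lfloor n/2\rfloor}(f)\le\|f\|_p$, we obtain the exponent both for the compactness margin and for the removal of one unit.

**Corollary 3.4** *For fixed $d\ge2$ and $1\le p<\infty$, each of the quantities*
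$$\sup_{\|f\|_p=1}\big(E_{n-1}(f)-E_n(f)\big),\qquad \sup_{g\in span_nH_d,\ \|g\|_p=1}E_{n-1}(g)$$
*equals $n^{-\gamma+o(1)}$ as $n\to\infty$.*

## 4 The cost of a unit

We first prove a version of Theorem 3.3 on a ball and then pass to the cube.

Let $B_R$ be the closed ball of radius $R$ about the origin. Let $Z$ be the set of affine functions $u(x)=\nu_u\cdot x+b_u$ with $|\nu_u|=1$, and write $P_u=\{u=0\}$. Give $Z=S^{d-1}\times\mathbb R$ its geodesic distance, denoted by $\operatorname{dist}$.

For $u,v\in Z$, let $\alpha(u,v)$ be the length of the gradient of the restriction of $u$ to $P_v$. If $\nu_u\cdot\nu_v\ge0$ and $x\in P_v\cap B_6$, then
$$\operatorname{dist}(u,v)\lesssim\alpha(u,v)+|u(x)|. \tag{4}$$
Indeed, $|\nu_u-\nu_v|\le\sqrt2\,\alpha(u,v)$ and $|b_u-b_v|\le|u(x)|+6|\nu_u-\nu_v|$.

In Lemmas 4.1–4.4 we assume that $n\ge2$ and
$$g=a_0+\sum_{j=1}^na_j\vartheta(u_j),\qquad u_j\in Z,\qquad\|g\|_{\mathcal L_p(B_6)}\le1 .$$
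Put $N=2n$ and $X=\{\pm u_1,\dots,\pm u_n\}$. Let $\mu$ be the signed measure on $X$ obtained by placing mass $a_j$ at $u_j$ and mass $-a_j$ at $-u_j$ for each $j$. For points $x,y$ on none of the hyperplanes,
$$g(y)-g(x)=\mu\{u\in X:\ u(x)<0<u(y)\}. \tag{5}$$

Individual weights can be arbitrarily large. The first two lemmas give crude bounds for sums of weights.

Call $A\subseteq X$ *$r$-isolated* if its distance from $X\setminus A$ is at least $r$. An *$r$-cluster* is a component of the graph joining points of $X$ at distance less than $r$. Each $r$-cluster is $r$-isolated and has diameter less than $Nr$.

**Lemma 4.1** *Let $0<r\le1$. If $A$ is $r$-isolated and $|b_u|\le4$ for all $u\in A$, then $|\mu(A)|\le e^{C(\log n)^2}r^{-1/p}$.*

**Proof.** Let $S_q$ be the supremum of $r^{1/p}|\mu(A)|$ over such pairs $(A,r)$ with $\operatorname{card}A<2^q$. Thus $S_0=0$.

Take a nonempty such $A$ with $\operatorname{card}A<2^q$. For a small constant $\varepsilon$, set $h=\varepsilon r/N$ and $s=\varepsilon h/N^2$. Then $A$ is a union of $s$-clusters. Let $A_0$ be a largest one, so that each of the others has fewer than $2^{q-1}$ elements.

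Fix $v\in A_0$. Choose $z$ uniformly in the unit disc of $P_v$ centered at $-b_v\nu_v$, and independently choose $\tau$ uniformly in $[h,2h]$. The points $x=z-\tau\nu_v$ and $y=z+\tau\nu_v$ lie in $B_6$. Each of the following events has probability $O(\varepsilon)$.

(a) *Some $u\in X\setminus A$ satisfies $u(x)<0<u(y)$.* For such a $u$ we have $\nu_u\cdot\nu_v>0$ and $|u(z)|\le2h$. For small $\varepsilon$, (4) forces $\alpha(u,v)\gtrsim r$. Thus each $u$ contributes probability $O(h/r)$.

(b) *Some $u\in X$ satisfies $\min\{|u(x)|,|u(y)|\}\le7Ns$.* Each of $x,y$ is uniform in a cylinder of radius $1$ and height $h$. Either the axial or the transverse component of $\nu_u$ has length at least $1/\sqrt2$. Thus each $u$ contributes probability $O(Ns/h)$.

(c) *One of $|g(x)|,|g(y)|$ exceeds $(\varepsilon h)^{-1/p}$.* The densities of $x$ and $y$ are $O(1/h)$, so Markov's inequality applies.

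Fix $\varepsilon$ so small that some choice of $x,y$ avoids all three events. Members of one $s$-cluster differ by at most $7Ns$ on $B_6$, so their signs agree at $x$ and at $y$. The set in (5) is therefore a union of $s$-clusters. It contains $A_0$ and is contained in $A$. Consequently
$$|\mu(A)|\le2(\varepsilon h)^{-1/p}+NS_{q-1}s^{-1/p}.$$
Hence $S_q\le CN^4(1+S_{q-1})$. Iterate up to $q=\lfloor\log_2N\rfloor+1$. □

**Lemma 4.2** *Let $F:X\to[-1,1]$ vanish where $|b_u|>3$ and satisfy $|F(u)-F(v)|\le\operatorname{dist}(u,v)^{1/p}$. Then $|\int F\,d\mu|\le e^{C(\log n)^2}$.*

**Proof.** Let $\Gamma$ be a $(1/N)$-cluster on which $F$ is not identically zero. Then $|b_u|\le4$ on $\Gamma$. Choose a shortest spanning tree of the graph on $\Gamma$, and a root $v$.

Deleting an edge $e$, of length $|e|<1/N$, cuts off a set $A_e$ from the root. This set is $|e|$-isolated, since a shorter connection would give a shorter tree. Let $e^+\in A_e$ and $e^-$ be the ends of $e$. Then
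$$\int_\Gamma F\,d\mu=F(v)\mu(\Gamma)+\sum_e\big(F(e^+)-F(e^-)\big)\mu(A_e).$$
Apply Lemma 4.1 to each term and sum over the clusters. The resulting powers of $N$ are absorbed in the exponential. □

We next construct test functions that detect one unit and almost annihilate the others. Put
$$\delta_j=\min\big(\{1\}\cup\{\operatorname{dist}(u_j,\pm u_i):i\ne j\}\big),\qquad J=\{j:\ |b_{u_j}|\le1,\ \delta_j>0\}.$$
The construction uses constants $\varepsilon_0$, $\kappa$, $K$, chosen in that order. Set $k=\lceil K(\log n)^2\rceil$.

Choose $\varepsilon_0\le1/2$ so that moving the vertices of a regular simplex of edge $1$ in $\mathbb R^{d-1}$ by at most $\varepsilon_0$ leaves its volume bounded away from zero.

Let $\eta$ be the convolution, on $\mathbb R^{d-1}$, of the characteristic function of the ball of radius $\varepsilon_0/2$ with $k$ copies of a fixed smooth probability density, each rescaled to be supported in the ball of radius $\varepsilon_0/(2k)$. This is a standard cutoff (see [10, Section 1.4]). It satisfies $0\le\eta\le1$ and $\int\eta\gtrsim1$, and it vanishes outside the ball of radius $\varepsilon_0$. Placing each derivative on a different factor shows that its directional derivatives of order $q\le k$ are bounded by $(Ck)^q$.

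Fix a smooth function $\omega$ supported in $(-1/2,1/2)$, with $0\le\omega\le1=\omega(0)$. Put
$$\Psi(s)=\binom{2k}{k}^{-1}\sum_{q=-k}^k(-1)^q\binom{2k}{k+q}\,\omega\big((k+1)s-q\big).$$
Then $\Psi$ is supported in $(-1,1)$, $\Psi(0)=1$, $|\Psi|\le1$, and $|\Psi'|\lesssim k$. Its coefficients are those of a difference of order $2k$, so both $\Psi$ and $\Psi'$ are orthogonal to polynomials of degree less than $k$.

For $j\in J$, let $r_j$ be the integer power of $2$ in $(\kappa\delta_j/2,\kappa\delta_j]$, where $\kappa\le\varepsilon_0$. Choose the vertices $z_{j1},\dots,z_{jd}$ of a regular simplex of edge $1$ in $P_{u_j}\cap B_2$. Let $\pi_j$ be the orthogonal projection onto $\nu_{u_j}^\perp$, which we identify with $\mathbb R^{d-1}$. Define
$$\eta_{jl}(x)=\eta\big(\pi_j(x-z_{jl})\big),\qquad\varphi_{jl}(x)=\eta_{jl}(x)\,\Psi'\big(u_j(x)/r_j\big).$$
The function $\varphi_{jl}$ has integral zero, satisfies $|\varphi_{jl}|\lesssim k$, and is supported in
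$$T_{jl}=\{x:\ |\pi_j(x-z_{jl})|\le\varepsilon_0,\ |u_j(x)|\le r_j\}\subseteq B_3 .$$
This set has volume $\lesssim r_j$. We write $\langle h,\varphi\rangle=\int h\varphi$.

**Lemma 4.3** *If $\kappa$ is sufficiently small and $K$ sufficiently large, depending only on $p$ and $d$, then the following hold.*

*(i) The sets $T_{j1}\times\dots\times T_{jd}$, $j\in J$, are pairwise disjoint.*

*(ii) For every choice of indices $l(j)$ and every $h\in\mathcal L_2(\mathbb R^d)$,*
$$\sum_{j\in J}r_j^{-1}|\langle h,\varphi_{j,l(j)}\rangle|^2\lesssim k^2\|h\|_2^2 .$$

*(iii) For every $j\in J$ and every $l$,*
$$\Big|\langle g,\varphi_{jl}\rangle+a_jr_j\int\eta\Big|\le r_j^{1-1/p}/n .$$

**Proof.** (i) Suppose that $(x_1,\dots,x_d)$ lies in the products belonging to $i\ne j$, with $r_i\le r_j$. The projections of the $x_l$ onto $P_{u_j}$ are within $\varepsilon_0$ of the $z_{jl}$, and $|u_i|\le2r_j$ at each of them. By the choice of $\varepsilon_0$, we have $\alpha(u_i,u_j)\lesssim r_j$. Applying (4) to one of $\pm u_i$ gives $\delta_j\lesssim r_j\le\kappa\delta_j$, which is impossible for small $\kappa$.

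For the other two parts we need an estimate on hyperplanes. Let $\Theta$ be $\Psi$ or $\Psi'$. Let $\zeta$ be $\eta_{jl}$, or its product with a coordinate function, or its product with some $\eta_{il'}$. Directional derivatives of $\zeta$ of order $k$ are bounded on $B_4$ by $(C_1k)^k$, where $C_1$ does not depend on $\kappa$ or $k$. We claim that
$$\Big|\int_{P_v}\zeta\,\Theta(u_j/r_j)\Big|\lesssim2^{-k}\qquad\text{if }\operatorname{dist}(v,\{u_j,-u_j\})\ge\delta_j/2. \tag{6}$$

We may assume that $P_v$ meets $T_{jl}$. For small $\kappa$, (4) then gives $\alpha(u_j,v)\gtrsim\delta_j$, so that $\rho=r_j/\alpha(u_j,v)\lesssim\kappa$. Take $\kappa$ small enough to ensure $\rho\le1/2$ and $eC_1\rho\le1/4$.

Decompose $P_v$ into lines parallel to the gradient of $u_j$ on $P_v$. On each line, $\{|u_j|\le r_j\}$ is a segment of length $2\rho$. Only segments meeting $B_3$ contribute, and these lie in $B_4$. Subtracting from $\zeta$ its Taylor polynomial of degree $k-1$ at the midpoint does not change the integral over the segment. That integral is therefore
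$$\lesssim k\,\frac{(C_1k\rho)^k}{k!}\le k(eC_1\rho)^k\lesssim2^{-k}.$$
Integration over the lines meeting $B_3$ proves (6).

(ii) Let $i\ne j$ and $r_i\le r_j$. For $|s|\le r_i$, the function $v=u_i-s$ satisfies the condition in (6). Integrating over these hyperplanes gives
$$|\langle\varphi_{il'},\varphi_{jl}\rangle|\lesssim k2^{-k}r_i\le k2^{-k}\sqrt{r_ir_j}.$$
Also $\|\varphi_{jl}\|_2^2\lesssim k^2r_j$. For large $K$ we have $n2^{-k}\le1$. The Gram matrix of the functions $r_j^{-1/2}\varphi_{j,l(j)}$ then has absolute row sums $\lesssim k^2$, which proves (ii).

(iii) Put $\Phi(v)=\langle\vartheta(v),\varphi_{jl}\rangle$ for $v\in Z$. This function is smooth and odd, it vanishes for $|b_v|>3$, and $\Phi(u_j)=-r_j\int\eta$. Define $F$ on $X$ by $F(\pm u_j)=0$ and $F=\Phi$ elsewhere. Then
$$\langle g,\varphi_{jl}\rangle+a_jr_j\int\eta=\frac12\int F\,d\mu .$$

The function $\varphi_{jl}$ is the derivative of $r_j\eta_{jl}\Psi(u_j/r_j)$ in the direction $\nu_{u_j}$. By the divergence theorem,
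$$\Phi(v)=-r_j(\nu_v\cdot\nu_{u_j})\int_{P_v}\eta_{jl}\Psi(u_j/r_j).$$
The derivatives of $\Phi$ with respect to $b_v$ and $\nu_v$ are given by $\int_{P_v}\varphi_{jl}$ and $\int_{P_v}x\,\varphi_{jl}$. Hence, for $v$ as in (6),
$$|\Phi(v)|\lesssim r_j2^{-k},\qquad|\nabla\Phi(v)|\lesssim2^{-k}.$$

It follows that $|F|\lesssim r_j2^{-k}$ and that, for distinct $u,v\in X$,
$$|F(u)-F(v)|\lesssim2^{-k}\min\{r_j,\operatorname{dist}(u,v)\}\le2^{-k}r_j^{1-1/p}\operatorname{dist}(u,v)^{1/p}.$$
Indeed, if $\operatorname{dist}(u,v)\ge r_j$, the bound on $|F|$ suffices. Otherwise neither point is $\pm u_j$, the shortest path between them stays at distance at least $\delta_j/2$ from $\pm u_j$, and the gradient bound applies.

Lemma 4.2 now gives $|\int F\,d\mu|\lesssim2^{-k}e^{C(\log n)^2}r_j^{1-1/p}$. This proves (iii) for large $K$. □

Part (i) is a quantitative form of the fact that $d$ points determine a hyperplane. It is through this fact that the dimension enters $\gamma$.

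**Lemma 4.4** *If $|a_j|\delta_j^{1/p}\ge t>0$ for $m\ge1$ indices $j\in J$, then $t\lesssim m^{-\gamma}(\log n)^2$.*

**Proof.** Only these $m$ indices are used below, and $g$ is set equal to zero outside $B_6$. If $t\le C/n$ there is nothing to prove, since $m\le n$ and $\gamma\le1$. Otherwise, with $C$ large enough, Lemma 4.3(iii) gives $|\langle g,\varphi_{jl}\rangle|\gtrsim t\,r_j^{1-1/p}$.

Put $\psi_{jl}=\varphi_{jl}/(Ck)$ with $C$ large. Then $|\psi_{jl}|\le1$ and $\|\psi_{jl}\|_1\le r_j$. Moreover, with $\tau=ct/k$,
$$\sum_jr_j^{-1}|\langle h,\psi_{j,l(j)}\rangle|^2\le\|h\|_2^2,\qquad|\langle g,\psi_{jl}\rangle|\ge2\tau r_j^{1-1/p}. \tag{7}$$
It suffices to show that $\tau\lesssim m^{-\gamma}$.

Let $p\ge2$, and give the index $j$ mass $r_j$. The map $h\mapsto(\langle h,\psi_{j1}\rangle/r_j)_j$ has norm at most $1$ from $\mathcal L_2$ to the weighted $\ell_2$, and from $\mathcal L_\infty$ to $\ell_\infty$. By the Riesz–Thorin theorem,
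$$m(2\tau)^p\le\sum_jr_j^{1-p}|\langle g,\psi_{j1}\rangle|^p\le1 .$$

Now let $p<2$. By Lemma 4.3(i),
$$\sum_j\prod_{l=1}^d\int_{T_{jl}}|g|^p\le\Big(\int|g|^p\Big)^d\le1 .$$
So for at least $m/2$ indices $j$ there is an $l(j)$ with
$$\int_{T_{j,l(j)}}|g|^p\le W:=(2/m)^{1/d}.$$
Keep only these indices, and write $\psi_j=\psi_{j,l(j)}$. If $p=1$, then (7) gives $2\tau\le W$, as required.

For $1<p<2$ define $\lambda$ by $\lambda^{p-1}=W/\tau$. Let $g_r$ equal $g$ where $|g|\le\lambda r^{-1/p}$, and zero elsewhere. Then
$$|\langle g-g_{r_j},\psi_j\rangle|\le(\lambda r_j^{-1/p})^{1-p}\,W=\tau r_j^{1-1/p},$$
so $|\langle g_{r_j},\psi_j\rangle|\ge\tau r_j^{1-1/p}$. If $m_r$ of the indices have $r_j=r$, the first inequality in (7) gives $m_r\tau^2\le r^{2/p-1}\|g_r\|_2^2$. Summing over the powers $r$ of $2$, we get
$$\frac m2\,\tau^2\le\int_{g\ne0}|g|^2\sum_{r\le(\lambda/|g|)^p}r^{2/p-1}\lesssim\lambda^{2-p}\int|g|^p\le\lambda^{2-p}.$$
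Raise this to the power $p-1$ and substitute for $\lambda$. The result is
$$\tau^p\lesssim m^{1-p}W^{2-p}\lesssim m^{-\gamma p}. \qquad\square$$

**Proof of Theorem 3.3**

We assign each unit to an ellipsoid comparable to a cap that its hyperplane cuts from $Q$. This is an explicit version, for the cube, of the cap coverings of Bárány and Larman [2].

Let $\rho=1-1/(12\sqrt d)$, $w(s)=\min\{s,1-s\}$, and
$$\Lambda=\{\rho^q/2,\ 1-\rho^q/2:\ q=0,1,2,\dots\}.$$
For $z\in\Lambda^d$ define
$$L_z(y)=\big(z_l+w(z_l)y_l/12\big)_{l=1}^d,$$
and let $V_z$ be the determinant of this map. The intervals $[s-w(s)/2,\,s+w(s)/2]$, $s\in\Lambda$, lie in $(0,1)$ and have bounded overlap. Hence the ellipsoids $L_z(B_6)$ lie in $Q$ and have bounded overlap.

Consider one of the $m$ units of cost at least $t$. Its hyperplane meets the interior of $Q$. The family of ellipsoids is invariant under the reflections $x_l\mapsto1-x_l$, so we may assume that the hyperplane is
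$$v\cdot x=b,\qquad v_l\ge0,\qquad0<b\le\tfrac12\textstyle\sum_lv_l .$$
By continuity there is $\tau>0$ such that the point $x$ with $x_l=\min\{1/2,\tau/v_l\}$ lies on it, where $\tau/0=\infty$. Then $b\le d\tau$. Every point $y$ of the cap $G=\{y\in Q:v\cdot y\le b\}$ therefore satisfies $0\le y_l\le dx_l$ for all $l$.

Choose $z\in\Lambda^d$ with $\rho z_l<x_l\le z_l\le1/2$, and assign the unit to $z$. With $R=12d^{3/2}$ we have
$$L_z^{-1}(x)\in B_1,\qquad L_z^{-1}(G)\subseteq B_R. \tag{8}$$

Now fix $z$, and put $\Omega=L_z^{-1}(Q)\supseteq B_6$. On $\Omega$ write $g\circ L_z=a_0+\sum_ia_i\vartheta(u_i)$ with $u_i\in Z$, and define $\delta_j$ as before. If $j$ is assigned to $z$, then $|b_{u_j}|\le1$ by (8). We claim that also
$$\Delta_j\lesssim V_z\delta_j. \tag{9}$$

By (8) we can choose $u=\pm u_j$ with $\Omega\cap\{u\le0\}\subseteq B_R$. Comparing $\chi_j$ with a constant gives $\Delta_j\lesssim V_z$, which proves (9) when $\delta_j\ge1/(2R+4)$.

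For smaller $\delta_j$, there is $u'=\pm u_i$, $i\ne j$, with $\operatorname{dist}(u,u')=\delta_j$. Let $y\in\Omega$ satisfy $u'(y)\le0<u(y)=s$. Then $s\le\delta_j(|y|+1)$. Take $y_0\in B_2$ with $u(y_0)=-1$. By convexity, $(y+sy_0)/(1+s)$ lies in $\Omega\cap P_u\subseteq B_R$. Hence
$$|y|\le R+(R+2)s\le R+\tfrac12(|y|+1),$$
and $|y|\le2R+1$. The part of $\Omega$ where $u$ and $u'$ have opposite signs thus lies in
$$B_{2R+1}\cap\{|u|\le(2R+2)\delta_j\}.$$
This set has volume $\lesssim\delta_j$, which proves (9).

By (9), the $m_z$ units assigned to $z$ satisfy $|a_j|\delta_j^{1/p}\gtrsim tV_z^{-1/p}$. Lemma 4.4, applied by homogeneity to $g\circ L_z$, gives
$$t^p\,m_z^{\gamma p}\lesssim(\log n)^{2p}\int_{L_z(B_6)}|g|^p .$$
Sum over $z$. Since $\gamma p\le1$, we have $m^{\gamma p}\le\sum_zm_z^{\gamma p}$. Bounded overlap then yields $t^pm^{\gamma p}\lesssim(\log n)^{2p}\|g\|_p^p$. □

## 5 Discussion

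The theorem of [11] was extended in [12] to other compact families of characteristic functions. For the common continuous activation functions, the sets of networks of fixed size need not even be closed in $\mathcal L_p$ [13]. These results are qualitative, and we know of no earlier determination of the exponent in Corollary 3.4.

Under point–hyperplane duality, a Heaviside network becomes the half-space discrepancy of a weighted point set. The case $p=2$ of Theorem 3.3 is thus a relative of the bounds for separated point sets in [1] and [7], and the use of finite differences to suppress interactions comes from that work. Those bounds average over hyperplanes of all directions. Here only the hyperplanes dual to points of $Q$ are available, the separations vary from unit to unit, and $p$ is arbitrary.

Two other ingredients have earlier models. Integration over $d$-tuples of points, as in Lemma 4.4, was used by Drury [9] to estimate plane transforms. The lattice example in Theorem 3.2(ii) follows Beck and Chen [4] and Brandolini, Colzani, and Travaglini [6], who showed that lattices have small mean discrepancy for half-planes and polyhedra.

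Theorem 3.2(i) also restricts the possible sequences of errors. For a strictly increasing chain of finite-dimensional subspaces of a Banach space, Bernstein's lethargy theorem realizes every nonincreasing null sequence as a sequence of errors (see [8]). Borodin and Kopecká [5] study the corresponding question for dictionaries in Hilbert space. For Heaviside networks, realization fails even up to constant factors. Indeed, suppose that $e_{\lfloor n/2\rfloor}=e_{n-1}>0$ and $e_n/e_{n-1}\to0$ along a subsequence. Then (i) shows that no $f$ has $E_n(f)$ comparable to $e_n$.

We have not determined the correct powers of $\log n$ or the dependence of the constants on $d$. In particular, we do not know whether the factor $(\log n)^2$ in Theorem 3.2(i) can be removed for $p\ge2$.
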